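# How Far Are Monotone Hypertree Weights from Likelihood Gains?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask by what factor a monotone weight function on hypertrees of width $k$ can differ from the log-likelihood gains of an actual distribution. We prove that over any fixed alphabet the answer is exactly $\binom{k}{\lfloor k/2\rfloor}$, and that over unrestricted alphabets it is still at least $3^{k/3-o(k)}$.

## 1 Introduction

Structure learning is usually analyzed after the data have been replaced by a table of scores. The analysis keeps a few properties of the table and forgets where it came from. We study how much is forgotten, in a setting where the question has an exact answer.

Chow and Liu [CL68] expressed the gain in log likelihood of a Markov tree as a sum of nonnegative edge weights. Srebro [Sre01] expressed the gain of a triangulated network of tree-width $k$ as a sum of clique weights. These can be negative, but they are *monotone*: a triangulated graph weighs at least as much as its triangulated subgraphs. The approximation algorithm of Karger and Srebro [KS01] rests on this property. Srebro also showed that nonnegative weights on sets of one size are, up to scale, the weights of a binary distribution, and asked whether all monotone weights come from distributions.

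Taken literally, this question has a negative answer, which follows quickly from the information inequality of Zhang and Yeung [ZY98]. The resulting discrepancy, however, is only ten percent (Section 6.3). For the study of approximation, the relevant question is quantitative, and it does not seem to have been asked. Given monotone weights, within what factor can one distribution reproduce the weights of all hypertrees at once? It is not clear in advance that the factor is finite, or that it is independent of the number of variables.

We show that binary variables achieve any factor above the central binomial coefficient
$$C_k=\binom{k}{\lfloor k/2\rfloor}=1,\,2,\,3,\,6,\,10,\,20,\dots$$
and that no fixed alphabet does better. If the alphabets may depend on the weights, the factor can drop below $C_k$, but it remains exponential in $k$. Thus, for fixed width, monotonicity describes likelihood gains up to a constant factor, and no alphabet makes this constant subexponential in the width.

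Several lines of work compare entropy with its combinatorial relaxations. The use of supermodular functions to model multi-information is developed by Studený [Stu05]. Matúš [Mat07] showed that no finite list of linear inequalities describes entropy, even for four variables. Lanzinger, Merkl and Suciu [LMS26] separate width parameters defined by entropic and by submodular functions. Blasiak, Kleinberg and Lubetzky [BKL11] amplify gaps between information inequalities by products, an idea we also use. Bishop et al. [BGI+25] prove exponential lower bounds for secret sharing when unauthorized shares must be independent. We know of no earlier bound on the factor studied here, apart from the constant implicit in [ZY98].

All our statements concern gains up to a common scale, as does the reverse reduction of [Sre01]. This is necessary over a fixed alphabet, and it does not affect approximation ratios.

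## 2 Measuring the Distance to Realizable Weights

A *weight function of width $k$* on a finite set $V$ assigns a real number $w(h)$ to each $h\subseteq V$ with $2\le|h|\le k+1$. By a *hypertree* we mean any triangulated graph $G$ on $V$ of tree-width at most $k$. Its weight $w(G)$ is the sum of $w(h)$ over all its cliques with at least two vertices. The function $w$ is *monotone* if $w(G')\le w(G)$ for all hypertrees $G'\subseteq G$.[^1]

[^1]: This is the first definition given in [Sre01]. The weaker condition proposed there as equivalent, that adding a vertex to a single clique does not lower its total weight, does not imply it. Take $w(12)=w(13)=1$, $w(23)=0$ and $w(123)=-1$. The triangle weighs 1 and contains a path weighing 2.

We identify $w$ with its clique sums $f$, and also use their increments:
$$f(S)=\sum_{h\subseteq S,\ |h|>1}w(h),\qquad \partial_vf(S)=f(S+v)-f(S).$$
By Möbius inversion, every $f$ that vanishes on sets of size at most one arises in this way. The vertices of a hypertree can be ordered so that the earlier neighbors $\pi(v)$ of each $v$ form a clique. Grouping cliques by their last vertex gives
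$$w(G)=\sum_v\partial_vf(\pi(v)).\tag{1}$$

The weights $w_P$ of a distribution $P$ are those with
$$f_P(S)=\sum_{v\in S}H(X_v)-H(X_S),\qquad \partial_vf_P(S)=I(X_v;X_S).$$
Logarithms are natural. As shown in [Sre01], $w_P(G)$ is the gain in expected log likelihood of the best Markov network over $G$, relative to the independent model.

**Definition 1 (Distortion).** *A distribution $P$ realizes $w$ within a factor $C$, at scale $\lambda>0$, if every hypertree $G$ satisfies*
$$\lambda\,w(G)\le w_P(G)\le C\lambda\,w(G).$$
*Let $\Delta_k(m)$ be the infimum of the $C$ such that every monotone weight function of width $k$, on any number of vertices, is realized within $C$ by variables with at most $m$ outcomes. Define $\Delta_k(\infty)$ in the same way, allowing arbitrary finite alphabets.*

Call $f$ *supermodular* if $\partial_af(S+b)\ge\partial_af(S)$ for distinct $a,b\notin S$, whenever $f(S+a+b)$ is defined. The difference of the two sides is symmetric in $a$ and $b$:
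$$\partial_af(S+b)-\partial_af(S)=\sum_{T\subseteq S}w(T+a+b).\tag{2}$$

**Lemma 1.** *A weight function is monotone if and only if its clique sums are supermodular.*

*Proof.* The quantity (2) is the weight lost by deleting the edge $ab$ from the clique $S+a+b$, so monotonicity implies supermodularity. Conversely, two nested triangulated graphs are joined by a sequence of single edge deletions through triangulated graphs [RTL76]. When $ab$ is deleted, the common neighbors $S$ of $a$ and $b$ form a clique, since otherwise a chordless four-cycle would appear. The weight lost is again (2). ∎

## 3 The Nonnegative Weights

We first replace a monotone $w$ by a nonnegative weight function $u$. A *chain at $a$* is a possibly empty nested family of sets, each containing $a$ and having at least two elements. Its *total* is the sum of $u$ over its members.

Define $u$ in order of increasing size. For $a\in h$, let $\ell_a(h)$ be the largest total of a chain at $a$ consisting of proper subsets of $h$, and put
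$$u(h)=\min_{a\in h}\big[\partial_af(h-a)-\ell_a(h)\big].$$
By construction, a chain at $a$ with largest member $h$ has total at most $\partial_af(h-a)$. Since $\partial_af$ is nondecreasing and $\partial_af(\emptyset)=0$,
$$\text{every chain at $a$ inside $S+a$ has total at most }\partial_af(S).\tag{3}$$
In particular $u\ge0$. Let $F$ denote the clique sums of $u$.

**Lemma 2.** *For $v\notin S$ and $|S|\le k$, we have $\partial_vf(S)\le\partial_vF(S)\le C_k\,\partial_vf(S)$.*

*Proof.* The upper bound uses Lubell's argument [Lub66]. Add the elements of $S$ to $\{v\}$ in uniformly random order. The resulting chain contains $T+v$ with probability $1/\binom{|S|}{|T|}\ge1/C_k$, for each nonempty $T\subseteq S$. Its expected total is therefore at least $\partial_vF(S)/C_k$, and (3) applies.

For the lower bound we use induction on $|S|$, the empty set being trivial. Let $h=S+v$, and let $a$ attain the minimum defining $u(h)$. Some chain at $a$ inside $h$ then has total exactly $\partial_af(h-a)$. If $a=v$, we are done because $u\ge 0$.

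Otherwise put $T=S-a$. By (3), the members of this chain that omit $v$ have total at most $\partial_af(T)$. Those containing both $a$ and $v$ thus have total at least $\partial_af(T+v)-\partial_af(T)$. By (2) and its symmetry,
$$\partial_vF(S)-\partial_vF(T)\ \ge\ \partial_vf(S)-\partial_vf(T).$$
Adding the induction hypothesis for $T$ completes the proof. ∎

By (1), $w(G)\le u(G)\le C_k\,w(G)$ for every hypertree. We realize $u$ with biased parities, as in [Sre01]. For small $\varepsilon>0$, let
$$P(x)=2^{-|V|}\Big(1+\varepsilon\sum_h\sqrt{u(h)}\prod_{v\in h}x_v\Big),\qquad x\in\{\pm1\}^V.$$
The marginal on $S$ retains exactly the terms with $h\subseteq S$, so $f_P(S)=\varepsilon^2F(S)/2+O(\varepsilon^3)$. Hence $w_P(G)=\varepsilon^2u(G)/2+O(\varepsilon^3)$. If $u(G)=0$, all clique marginals of $G$ are uniform and $w_P(G)$ is exactly zero.

There are finitely many hypertrees, so letting $\varepsilon\to0$ proves the following theorem. The nonzero coefficients of $P$ can be replaced by nearby rationals.

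**Theorem 1.** *For every $C>C_k$, every monotone weight function of width $k$ is realized within $C$ by the empirical distribution of a binary sample.*

## 4 Copying the Vertices

Both lower bounds use weight functions with many copies of each vertex. A supermodular function on a family closed under taking subsets can be extended to further sets, in order of increasing size, by
$$f(S)=\max_{a\ne b\in S}\big[f(S-a)+f(S-b)-f(S-a-b)\big].\tag{4}$$
Our families will always contain the singletons. The extension is supermodular by construction.

Given supermodular clique sums $f$ on $V$, define $f^N$ on subsets of $V\times[N]$ of size at most $k+1$ as follows. On a set with at most one copy of each vertex, $f^N$ agrees with $f$. On other sets it is given by (4). If $f$ vanishes on all subsets of $U$, then $f^N$ vanishes on the subsets of $U\times[N]$.

Suppose that $P_N$ realizes $f^N$ within $C$, at scale $\lambda_N$. Taking $G$ to be a single clique gives
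$$\lambda_Nf^N(S)\le f_{P_N}(S)\le C\lambda_Nf^N(S).\tag{5}$$

The copies also control increments. Let $\sigma$ choose one copy of each vertex, uniformly and independently. For $v\notin S$ and $|S|\le k$, consider the hypertree in which all $N$ copies of $v$ are joined to the clique $\sigma S$. Its weight is $f(S)+N\partial_vf(S)$. Apply Definition 1, divide by $N\lambda_N$ and use (5). As $N\to\infty$,
$$\partial_vf(S)-o(1)\ \le\ \frac{\mathbf E_\sigma\, I(X_{\sigma v};X_{\sigma S})}{\lambda_N}\ \le\ C\,\partial_vf(S)+o(1).\tag{6}$$

## 5 The Lower Bound for a Fixed Alphabet

Let $k\ge2$, $r=\lfloor k/2\rfloor+1$ and $p=k+2-r$, so that $r,p\ge2$. Take $|V|=k+1$ and
$$f(S)=\max(0,\,|S|-r+1).$$
Fix $c\in V$, and let $\mathcal H$ be the family of the $C_k$ sets of size $r$ that contain $c$. Each $h\in\mathcal H$ has $f(h)=1$, and yet $\partial_cf(V-c)=1$. These weights say that the $C_k$ dependencies involving $c$ are completely redundant. We will show that after copying, over a fixed alphabet, they must add up.

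Suppose $P_N$ realizes $f^N$ within $C$, with at most $m$ outcomes per variable. By (5), any set of at most $k+1$ variables that are copies of at most $r-1$ vertices is independent.

### 5.1 Most choices of copies are generic

Call a distribution $P$ of $X_V$ *$\delta$-generic* if, for all $a\in V$, all $T\subseteq U\subseteq V-a$ with $|T|=r-2$, and all $x$ with $P(x_U)>0$,
$$P(x_a\mid x_U)\ge P(x_a)+\delta\quad\Longrightarrow\quad P(x_U)\le\delta\,P(x_T)\,P(x_a)^p.\tag{7}$$

**Lemma 3.** *For fixed $k$, $m$ and $\delta>0$, the distribution of $X_{\sigma V}$ is $\delta$-generic for all but an $O(1/N)$ fraction of the choices $\sigma$.*

*Proof.* Fix $a,T,U$, the copies chosen on $U$, and $x_U$. Suppose $M$ copies of $a$ have an outcome violating (7). Choose one such outcome for each, let $\beta$ be the largest of their probabilities, and let $J$ count how many occur.

Condition on $x_T$. Since $|T|+p+1=k+1$, the copies of $a$ are $(p+1)$-wise independent and keep their marginals. The event $x_U$ has probability $\alpha>\delta\beta^p$, and conditioning on it raises the mean of $J$ by at least $\delta M$.

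Assume $\delta M\ge2p$. We have $\operatorname{Var}J\le M$ and $\mathbf E[J(J-1)\cdots(J-p)]\le(M\beta)^{p+1}$. Jensen's inequality on the event $x_U$, applied to $(J-\mathbf EJ)^2$ and to $\max(0,J-p)^{p+1}$, gives
$$\alpha\le\frac1{\delta^2M},\qquad \alpha\le(2\beta/\delta)^{p+1}.$$
The second bound forces $\beta>\delta(\delta/2)^{p+1}$. The first then bounds $M$ in terms of $\delta$ and $p$. A union bound over $a,T,U,x_U$ finishes the proof. ∎

### 5.2 Generic dependencies add up

If all outcomes had probability bounded away from zero, a second-order expansion would suffice for the next lemma. Most of its proof deals with rare outcomes.

**Lemma 4.** *Consider a sequence of distributions $P$ on $[m]^V$ and numbers $\lambda>0$. Suppose the distributions are $(r-1)$-wise independent and $\delta$-generic with $\delta\to0$, and that $f_P(V)=O(\lambda)$. Then, along a subsequence,*
$$I(X_c;X_{V-c})\ \ge\ \sum_{h\in\mathcal H}f_P(h)-o(\lambda).$$

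*Proof.* Let $\mu$ be the product of the single-variable marginals, and let $Q=P_{V-c}\times P_c$. The marginals of $Q$ and $\mu$ agree on each $h\in\mathcal H$. All three distributions agree on sets of size less than $r$.

Pass to a subsequence on which the support of $P$ is fixed, and discard single-variable outcomes of probability zero. Pass to a further subsequence on which each of the finitely many quantities and ratios considered below has a limit, possibly infinite.

With $d(s,t)=s\log(s/t)-s+t\ge0$, we have
$$I(X_c;X_{V-c})=\sum_xd(P(x),Q(x)),\qquad f_P(h)=\sum_{x_h}d(P(x_h),\mu(x_h)).\tag{8}$$
Call an outcome $x_U$ a *cell*, and a *full cell* if $U=V$. Both $D(P\|\mu)$ and $D(Q\|\mu)$ are at most $f_P(V)$, so every cell satisfies
$$d(P(x_U),\mu(x_U))=O(\lambda),\qquad d(Q(x_U),\mu(x_U))=O(\lambda).\tag{9}$$

A cell is *heavy*, *medium* or *light* according as $\mu(x_U)/\lambda$ tends to infinity, to a positive number, or to zero. By (9), $P\sim Q\sim\mu$ on heavy cells. Both $P$ and $Q$ are $O(\lambda)$ on medium cells and $o(\lambda)$ on light cells. We prove the desired inequality separately for the terms of (8) of each kind.

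*Heavy cells.* Let $\xi=(P-Q)/\mu$ on heavy full cells, and $\xi=0$ elsewhere. These cells contribute $\|\xi\|^2/2+o(\lambda)$ to the mutual information, with the norm taken in $L^2(\mu)$.

For $|U|<r$ or $U\in\mathcal H$, put $\xi_U=\mathbf E_\mu[\xi\mid x_U]$. This function vanishes off the heavy cells. On a heavy cell it equals
$$\frac{P(x_U)-\mu(x_U)+O(\lambda)}{\mu(x_U)},$$
and the error term has squared norm $O(\lambda^2/\mu(x_U))=o(\lambda)$. Thus $\|\xi_U\|^2=o(\lambda)$ for $|U|<r$, and the heavy cells contribute $\|\xi_h\|^2/2+o(\lambda)$ to $f_P(h)$.

Since $\mu$ is a product measure, there is an orthogonal decomposition $\xi=\sum_{U\subseteq V}\xi^{=U}$ with $\mathbf E_\mu[\xi\mid x_U]=\sum_{T\subseteq U}\xi^{=T}$ [ES81]. Therefore
$$\|\xi\|^2\ge\sum_{h\in\mathcal H}\|\xi^{=h}\|^2=\sum_{h\in\mathcal H}\|\xi_h\|^2-o(\lambda).$$

*Medium cells.* Call $x_v$ *rare* if $\mu(x_v)\to0$, and *common* otherwise. The *rare part* of a cell is its restriction to the positions of its rare outcomes. A cell is medium exactly when its rare part is.

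Fix a medium rare part $x_Z$. Let $P^*$ and $Q^*$ be the limits of $P/\lambda$ and $Q/\lambda$ on the full cells with this rare part. All other extensions of $x_Z$ are light. So for $h\in\mathcal H$ and a cell $x_h$ with this rare part, the limits of $P(x_h)/\lambda$ and $\mu(x_h)/\lambda$ are $P^*(x_h)$ and $Q^*(x_h)>0$. As $d$ is homogeneous and lower semicontinuous, it suffices to show
$$\sum_xd(P^*(x),Q^*(x))\ \ge\sum_{h\in\mathcal H,\ h\supseteq Z}\ \sum_{x_h}d(P^*(x_h),Q^*(x_h)).$$
There are three cases.

- If $|Z|\le r-2$, each $x_h$ has common outcomes at two positions $a,b$. Take $U=h-a$ and $T=U-b$. Then $P(x_U)/P(x_T)=\mu(x_b)$ stays away from zero. By (7), no outcome of $X_a$ gains more than $o(1)$ in probability from conditioning on $x_U$, and hence none loses more than $o(1)$. So $P(x_h)\sim\mu(x_h)$, and the right side is zero.
- If $|Z\cup\{c\}|\ge r$, at most one $h$ appears, and the log-sum inequality applies.
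- Otherwise $c\in Z$ and $|Z|=r-1$. Since $x_c$ is rare, $x_{V-c}$ is heavy, and so $Q(x)\sim\mu(x)$. Thus $Q^*$ is a multiple of a product distribution on $V\setminus Z$. It has the same mass as $P^*$, because $P(x_Z)=\mu(x_Z)$. The sets $h$ are the sets $Z+a$, and the divergence from a product distribution is at least the sum of the divergences of the single-variable marginals.

*Light cells.* Here the linear terms of $d$ are $o(\lambda)$. Write $\phi_h=P(x_h)/\mu(x_h)$ and $\log^+=\max(0,\log)$. Split each term $P(x_h)\log^+\phi_h$ among the full cells extending $x_h$, all of which are light. It suffices to prove, for each light full cell $x$ with $P(x)>0$, that
$$P(x)\sum_{h\in\mathcal A}\log\phi_h\ \le\ P(x)\log^+\frac{P(x)}{Q(x)}+o(\lambda),\tag{10}$$
where $\mathcal A$ consists of the $h\in\mathcal H$ for which $P(x)\log^+\phi_h$ is not $o(\lambda)$.

Since $P(x)=o(\lambda)$, bounded factors inside the logarithms are negligible, and $\phi_h\to\infty$ for $h\in\mathcal A$. For such $h$, (9) gives $P(x_h)\log\phi_h=O(\lambda)$, whence
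$$P(x_h)=O(P(x)).\tag{11}$$
Also $\phi_h\le1/\mu(x_a)$ for each $a\in h$, so all outcomes in $x_h$ are rare. If $|\mathcal A|\le1$, then (10) follows from (11) and $Q(x)\le\mu(x_h)$.

Suppose $|\mathcal A|\ge2$, and let $Z=\bigcap\mathcal A$. Each $a\notin Z$ is omitted by a member of $\mathcal A$, so $P(x_a\mid x_{V-a})$ stays away from zero by (11). If $x_a$ is rare, (7) gives
$$P(x)=o\big(\mu(x_T)\,\mu(x_a)^p\big)\qquad\text{for all }T\subseteq V-a,\ |T|=r-2.\tag{12}$$
No $h\in\mathcal A$ has two vertices $a,b$ outside $Z$. Indeed, taking $\mu(x_a)\le\mu(x_b)$ and $T=h-a-b$, we would obtain $\phi_h\to0$ from (11) and (12). Hence $|Z|=r-1$, and exactly $p$ vertices lie outside $Z$.

Apply (12) to the one with the least likely outcome, and to $T=Z-c$. This gives $P(x)=o(\mu(x_{V-c}))$. Put
$$\rho=Q(x)/\mu(x)=P(x_{V-c})/\mu(x_{V-c}).$$
Then $P(x)\log^+\rho=o(\lambda)$. This is clear if $\rho$ is bounded. If $\rho\to\infty$, the expression is $o(P(x_{V-c})\log\rho)$, and (9) applies.

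Finally, fix $h_0\in\mathcal A$. For every other member use $\phi_{Z+a}\le1/\mu(x_a)$. Then
$$\prod_{h\in\mathcal A}\phi_h\le\frac{P(x_{h_0})}{\mu(x)}=O\Big(\rho\,\frac{P(x)}{Q(x)}\Big),$$
which proves (10). ∎

### 5.3 The exact factor

Let $\delta_N\to0$ slowly enough that, by Lemma 3, a $1-o(1)$ fraction of the choices $\sigma$ are $\delta_N$-generic. By (6), one of these choices has
$$I(X_{\sigma c};X_{\sigma(V-c)})\le(C+o(1))\lambda_N.$$
By (5), it also has $f_{P_N}(\sigma V)\le Cp\lambda_N$, and $f_{P_N}(\sigma h)\ge\lambda_N$ for each $h\in\mathcal H$. Lemma 4 yields $C\ge|\mathcal H|=C_k$. For $k=1$ this bound is trivial. Together with Theorem 1, we have proved:

**Theorem 2.** *For every $k\ge1$ and every finite $m\ge2$,*
$$\Delta_k(m)=\binom{k}{\lfloor k/2\rfloor}.$$

## 6 Unrestricted Alphabets

Lemma 3 needs the number of copies to be large compared with the alphabet. For unrestricted alphabets we use an information inequality instead. In this section, juxtaposition denotes union, and a set of vertices stands for its variables.

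### 6.1 An inequality valid for all distributions

Let $B$ be the union of disjoint triples $B_1,\dots,B_s$, and put $Z_i=B\setminus B_i$. Below, $T$ ranges over the $R=3^s$ sets with exactly one element from each triple. For a function $g$ on the subsets of $B$, define
$$L(g)=g(B)-\sum_Tg(T)+R\sum_ig(Z_i).$$
If $g$ is nonnegative, nondecreasing and supermodular, then $L(g)\ge0$. Indeed, for $U\subseteq Z_i$,
$$g(UB_i)\ge\sum_{b\in B_i}g(Ub)-2g(Z_i),$$
and expanding $g(B)$ one triple at a time uses this bound $3^{i-1}$ times for the $i$th triple. Exponential growth forced by independence is also the phenomenon behind the lower bounds of [BGI+25].

We would like to apply $L$ to $U\mapsto I(c;U)$, which need not be supermodular. We do so after conditioning on a variable that nearly minimizes a potential, in the spirit of Tao's entropic regularity lemma [Tao06]. This variable is attached by conditional independence, as in [ZY98].

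**Lemma 5.** *Let $B$, $K$ and $Y$ be disjoint, with $|K|=M=sR(1+sR)$. For every distribution $P$, the function $f=f_P$ satisfies*
$$\sum_{c\in K}\sum_T\big[\partial_cf(YT)-\partial_cf(Y)\big]\le2\sum_{c\in K}f(YBc)+R\sum_i\big[f(YZ_iK)-f(YZ_i)\big].$$

*Proof.* For a finite-valued variable $W$ jointly distributed with $X_{BY}$, put
$$F_W(U)=\sum_{v\in U}H(v\mid Y)-H(U\mid YW),\qquad \Phi(W)=L(F_W)+I(W;B\mid Y).$$
The function $F_W$ is nonnegative, nondecreasing and supermodular, so $\Phi(W)\ge I(W;B\mid Y)$. For constant $W$ we have $F_W(B)\le f(YB)$, and hence $\Phi(W)\le(1+sR)f(YB)$.

Given $\eta>0$, choose $W$ with $\Phi(W)$ within $\eta$ of the infimum and no larger than its value at a constant. Then
$$I(W;B\mid Y)\le(1+sR)f(YB).\tag{13}$$
Take $W$ to be conditionally independent of $X_K$ given $X_{BY}$.

For $c\in K$, let $g(U)=I(c;U\mid YW)$. Then $L(g)+g(B)=\Phi((W,X_c))-\Phi(W)\ge-\eta$. In other words,
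$$\sum_Tg(T)\le2g(B)+R\sum_ig(Z_i)+\eta.$$
Substitute $g(U)=I(c;UW\mid Y)-I(c;W\mid Y)$. The term $I(c;W\mid Y)$ is subtracted more often on the right than on the left, so it can be dropped. Since $I(c;BW\mid Y)=I(c;B\mid Y)$, we obtain
$$\sum_TI(c;T\mid Y)\le2I(c;B\mid Y)+R\sum_iI(c;Z_iW\mid Y)+\eta.\tag{14}$$
Subadditivity of entropy gives
$$\sum_{c\in K}I(c;Z_iW\mid Y)\le\sum_{c\in K}H(c)-H(K\mid YZ_iW)=f(YZ_iK)-f(YZ_i)+I(K;W\mid YZ_i).$$
The last term is at most $I(KB;W\mid Y)=I(B;W\mid Y)$.

Sum (14) over $c$. By (13), these last terms contribute at most $Mf(YB)$ in all. They are absorbed by using $I(c;B\mid Y)\le f(YBc)-f(YB)$. Now let $\eta\to0$. ∎

### 6.2 Weights violating the inequality

Consider the sets $UK'$ with $U\subseteq B$ and $K'\subseteq K$, where either $|K'|\le1$ or $U$ misses some triple. This family is closed under taking subsets. On it define
$$\varphi(UK')=b(|U|)+\mathbf 1\big[\,|K'|=1\text{ and $U$ meets every triple}\,\big],$$
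where $b(j)=\binom{j-s+1}{2}$ for $j>s$, and $b(j)=0$ otherwise. Adding a quadratic to repair an indicator is a device of Csirmaz [Csi97].

The function $\varphi$ is supermodular. A second difference of the indicator can be negative only when it is taken in two elements of $U$ and $|U|>s$. It then equals $-1$, while the second difference of the convex function $b$ equals $1$. Extend $\varphi$ to all subsets of $BK$ by (4). It vanishes on sets of size at most one, so it is also nonnegative and nondecreasing. The values we need are
$$\varphi(T)=0,\qquad\varphi(Tc)=1,\qquad\varphi(Bc)=2s^2+s+1\le4s^2,\qquad\varphi(Z_iK')=\varphi(Z_i).$$

For large $k$, take $t=\lfloor(k+1-M)/(3s+1)\rfloor$ disjoint blocks, each a copy of $BK$. For a set $S$ with parts $S_1,\dots,S_t$ in these blocks, let
$$f(S)=\prod_{j=1}^t\varphi(S_j).$$
This is supermodular. A second difference within a block is a nonnegative multiple of one of $\varphi$, and a second difference across blocks is a nonnegative multiple of a product of two increments.

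Let $C>\Delta_k(\infty)$, and apply Section 4 to $f$ on sets of size at most $k+1$. By (5), the functions $S\mapsto\mathbf E_\sigma f_{P_N}(\sigma S)/\lambda_N$ have a subsequential limit $f^*$. By (5) and (6),
$$f\le f^*\le Cf,\qquad \partial_vf\le\partial_vf^*\le C\,\partial_vf.$$
The inequality of Lemma 5 is linear, so $f^*$ satisfies it too.

Apply it in one block, with $Y$ consisting of a set of the form $Tc$ or $Bc$ in each other block. By the choice of $t$, every set involved has size at most $k+1$. The values of $f^*$ at $Y$, $Yc$ and $YT$ vanish. So do all its increments between $YZ_i$ and $YZ_iK$. What remains is
$$\mathbf E_c\,f^*(YBc)\ \ge\ \frac R2\;\mathbf E_{T,c}\,f^*(YTc).$$

Start with an independent random set $Tc$ in every block, where $f^*\ge1$. Replace these sets by $Bc$, one block at a time. The final average is at least $(3^s/2)^t$, and it is at most $C(4s^2)^t$. Consequently
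$$\liminf_{k\to\infty}\Delta_k(\infty)^{1/k}\ \ge\ \big(3^s/(8s^2)\big)^{1/(3s+1)}.$$
Letting $s\to\infty$, and using Theorem 1 for the upper bound, gives:

**Theorem 3.** $\ 3^{k/3-o(k)}\le\Delta_k(\infty)\le\binom{k}{\lfloor k/2\rfloor}.$

### 6.3 Large alphabets help at width two

The restriction to a fixed alphabet in Theorem 2 cannot be removed.

**Proposition 1.** $\ 11/10\le\Delta_2(\infty)\le9/5<C_2.$

*Proof.* The Zhang–Yeung inequality states that
$$2I(c;d)\le I(a;b)+I(a;cd)+3I(c;d\mid a)+I(c;d\mid b).$$
For $f=f_P$ it reads
$$3f(cd)+3f(ac)+3f(ad)+f(bc)+f(bd)\le f(ab)+4f(acd)+f(bcd).$$
Give weight $1$ to every pair except $ab$, weight $-1$ to $acd$ and $bcd$, and weight $0$ to the rest. These weights are monotone, and a realization within $C$ requires $11\le10C$.

For the upper bound, let $\Gamma$ be a graph on an ordered set $V$. We first realize, up to scale, the weights $w_\Gamma$ equal to $1$ on edges, $-1/5$ on triangles and $0$ elsewhere. Let $\omega=e^{2\pi i/5}$. On the space with orthonormal basis $|y\rangle$, $y\in\mathbb Z_5^V$, define unitaries
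$$A_v|y\rangle=\omega^{\sum_{u<v,\ uv\notin\Gamma}y_u}\,|y+e_v\rangle.$$
Let $U_v$ be the fixed space of $A_v$, with projection $\Pi_v=\frac15\sum_{j=0}^4A_v^j$.

Operators at adjacent vertices commute. Taking traces shows that the spaces of a $j$-clique intersect in relative dimension $5^{-j}$. Operators at nonadjacent vertices commute up to $\omega^{\pm1}$, which gives $\Pi_a\Pi_b\Pi_a=\Pi_a/5$ and $U_a\cap U_b=0$. The deficiency $\sum\dim U_v-\dim\sum U_v$ of a triple, relative to the dimension of the whole space, is therefore as follows.

- For a triangle it is $3/25-1/125$, by inclusion–exclusion for commuting projections.
- For a path with middle vertex $c$ it is $2/25$, since $\Pi_c$ preserves both summands of $U_a\oplus U_b$.
- For a single edge $ab$ it is $1/25$, since a unit vector of $U_c$ has squared projection at most $2/5$ on $U_a+U_b$.
- For no edges it is $0$, since $\|u_a+u_b+u_c\|^2\ge(1-2/\sqrt5)\sum\|u_v\|^2$ for $u_v\in U_v$.

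These are the clique sums of $w_\Gamma/25$. The spaces are defined over $\mathbb Q(\omega)$, and reduction modulo a suitable prime ideal preserves all the ranks. Over the resulting finite field, let $X_v$ be the restriction to $U_v$ of one uniformly random linear functional. This realizes $w_\Gamma$.

Now let $w$ be monotone of width two, and let $\nu(h)$ be the least pair weight in a triple $h$. For $\tau>0$, let $\Gamma_\tau$ consist of the pairs of weight at least $\tau$. The finite positive combination $\int_0^\infty w_{\Gamma_\tau}\,d\tau$ agrees with $w$ on pairs and equals $-\nu(h)/5$ on triples. Add multiples of the weights of three-bit parities, to raise each triple weight to $\max(w(h),-\nu(h)/5)$.

Supermodularity gives $w(h)\ge-\nu(h)$ and $\partial_af(h-a)\ge\nu(h)$. So every increment of the combination is between $1$ and $9/5$ times the corresponding increment of $f$. Finally, take independent copies of the component distributions, with multiplicities approximating the required proportions. Each component has nonnegative gains, so this loses a factor arbitrarily close to one. ∎

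## 7 Discussion

We determined how well monotonicity describes the weights of the maximum hypertree problem for data over a fixed alphabet. In the worst case, weakly biased parities on binary variables are optimal. Strong correlations, rare outcomes and larger fixed alphabets give no improvement. The best factor is thus known exactly, although we have no description of the set of realizable weights.

The construction of Section 6.2 also says something about entropy alone. For $s=5$ it gives a supermodular function on $n$ points whose increments cannot be matched by the mutual informations $I(X_v;X_S)$ of any distribution, at any scale, within a factor $2^{o(n)}$. For differences of entropies, the Shannon inequalities can therefore be exponentially far from the truth.

We have not determined the rate for unrestricted alphabets. Theorem 3 places the base of the exponential between $3^{1/3}$ and $2$. Proposition 1 shows that large alphabets permit some sharing of dependencies, and it remains open whether they permit enough to lower the base.
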